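\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb}
\usepackage{algorithmic}
\usepackage[ruled]{algorithm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\def\a{{\bf a}} \def\b{{\bf b}} \def\c{{\bf c}} \def\e{{\bf e}}
\def\x{{\bf x}} \def\y{{\bf y}} \def\z{{\bf z}} \def\w{{\bf w}}
\def\br{{\bf r}} \def\bs{{\bf s}} \def\bu{{\bf u}} \def\bv{{\bf v}}
\def\E{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}

\title{Row and Column Methods with a Quantum Computer:\\ How Often Must Each Row Be Prepared?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantum Kaczmarz method of Shao and Xiang solves a linear system by preparing the state of one classically chosen row at a time. We ask how often each individual row has to be prepared. Let $k_i$ be the norm of row $i$ divided by the least nonzero singular value of the matrix. Up to logarithmic factors, $\min\{k_i,k_i^2\}$ preparations of row $i$ suffice on average, for all rows at once, whatever the number and the sizes of the other rows. We prove a lower bound that matches this up to logarithmic factors, and we give a corresponding coordinate descent algorithm. Both algorithms use logarithmically many qubits. As an application, the quantum communication cost of least squares among $r$ parties drops from $r^{1.5}$ to the optimal linear dependence on $r$.
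\end{abstract}

\section{Introduction}

Row-action methods solve a linear system $A\x=\b$ while looking at one equation at a time. The best known is the Kaczmarz method \cite{Kaczmarz}, whose counterpart for columns is coordinate descent. Such methods are natural when the rows are stored in different places or differ in their cost of access. In these situations the total number of steps is a crude measure, and one would like to know how often each row is needed.

Let $A$ be a real $m$-by-$n$ matrix with nonzero rows $\a_i^T$ and columns $\c_j$. Let $\sigma>0$ be a known lower bound on its nonzero singular values, and put
\[
\x_*=A^+\b,\qquad k_i=\frac{\|\a_i\|}{\sigma},\qquad
\kappa=\frac{\|A\|_F}{\sigma}=\Big(\sum_i k_i^2\Big)^{1/2}.
\]
A Kaczmarz step and a coordinate descent step are, respectively,
\[
\x\leftarrow \x+\frac{b_i-\a_i^T\x}{\|\a_i\|^2}\,\a_i,
\qquad\qquad
\x\leftarrow \x+\frac{\c_j^T(\b-A\x)}{\|\c_j\|^2}\,\e_j .
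\]
With the sampling rule of Strohmer and Vershynin \cite{SV}, the first scheme solves a consistent system to precision $\epsilon$ after $O(k_i^2\log(1/\epsilon))$ expected visits to row $i$. Momentum gives a total of $O(\sqrt m\,\kappa\log(1/\epsilon))$ visits \cite{LS}. Momentum with suitably chosen probabilities gives $O(k_i\log(1/\epsilon))$ visits to row $i$ \cite{AQRY,NS}. All of these methods store vectors of length $n$.

In the quantum setting of Shao and Xiang \cite{SX}, row $i$ is given by a unitary $V_i$ with $V_i\ket0=\ket{\a_i}$. We call one use of $V_i$ or $V_i^\dag$, possibly controlled, a {\em query to row $i$}. The index $i$ is classical, although it may depend on random choices and on earlier measurements. The row norms and the vector $\b$ are known, and the task is to prepare $\ket{\x_*}$. There are two established approaches.

The first is to run the Kaczmarz iteration on amplitudes, as in \cite{SX}; see \cite{Liu,NDP} for variants. With the sampling rule above, one run makes $O(k_i^2\log(1/\epsilon))$ queries to row $i$. This is good for short rows and poor for long ones. Momentum does not transfer directly, since its steps are not Euclidean contractions.

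The second is to build a block-encoding of $A/\|A\|_F$ from a pass over all rows, and to give it to an optimal linear solver \cite{Costa,Dalzell}. Then every row is queried $O(\kappa\log(1/\epsilon))$ times, so each row pays for all the others. Spectral gap amplification \cite{SB} has the same feature. The detectability lemma avoids it when each term commutes with all but a bounded number of the others \cite{FLTZ}, which is not the case for a general matrix. Transducers \cite{BJY} can call different oracles with different frequencies, but the guarantee degrades polynomially with the number of oracles. The recent savings for products of projectors \cite{GJ} and for linear combinations of unitaries \cite{ADSZZ} require a superposition of indices in one query. For Hamiltonian simulation with term-by-term access, a hybrid of the deterministic and the sampling approach is known to be essentially optimal \cite{ZAH}.

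We show that for linear systems the cost of a row is governed by that row alone. Define
\[
h(k)=\min\{k,k^2\}.
\]
One algorithm prepares $\ket{\x_*}$ with $\widetilde O(h(k_i))$ expected queries to row $i$, simultaneously for all $i$ (Theorem \ref{thm:row}). Theorem \ref{thm:lower} gives the corresponding lower bound for every set of rows whose total cost exceeds a constant, provided no single row dominates $\|A\|_F$. For example, if $k_i=m/i$, the two approaches above make about $m^2$ queries and the bound $\sqrt m\,\kappa$ is about $m^{3/2}$, while our algorithm makes $\widetilde O(m)$ queries. We obtain analogous algorithms for least squares with column or row access (Theorems \ref{thm:col} and \ref{thm:block}). The latter closes the gap in the number of parties left by Montanaro and Shao \cite{MS} for distributed regression.

The main idea is to replace the fresh ancilla qubit that \cite{SX} spends on every step by one shared register, which moves through a sequence of non-orthogonal clock states. The analysis exhibits a vector that is fixed by every step. Arguments of this type come from span programs and transducers \cite{LMRSS,BJY}. The clock states are built from the dyadic decomposition of partial sums, familiar from the Rademacher--Menshov inequality and from private counting \cite{DNPR}.

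We adopt the following conventions.
\begin{enumerate}
\item[i.] A circuit {\em block-encodes} $F$ if it acts as $F$ when its ancillas are prepared in, and projected onto, $\ket0$. Arbitrary one- and two-qubit gates are allowed.
\item[ii.] For a state $\ket\omega$ of an ancilla register, we abbreviate $\ket\omega\otimes I$ and $\bra\omega\otimes I$ to $\ket\omega$ and $\bra\omega$. Bold vectors need not be normalized, and $\ket\x=\x/\|\x\|$.
\item[iii.] The notation $\widetilde O$ hides factors polylogarithmic in the dimensions, the condition numbers and the inverse precision. We always take $0<\epsilon\le1/2$.
\end{enumerate}

\section{The quantum projection algorithm}

Let $P_1,\ldots,P_m$ be orthogonal projectors of any rank, and let $\lambda_1,\ldots,\lambda_m>0$. Let $\Pi$ be the projector onto their common kernel, and assume that
\begin{equation}\label{gap}
H:=\sum_i\lambda_i^2P_i\ \succeq\ I-\Pi .
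\end{equation}
A {\em call} to $P_i$ is one use of the gate from \cite{SX},
\[
U_i=I\otimes(I-P_i)+X\otimes P_i=I-2\ket-\bra-\otimes P_i .
\]
If $P_i=\ket{\a_i}\bra{\a_i}$, a call costs two queries to row $i$. In this section we apply $\Pi$ with about $h(\lambda_i)$ calls to $P_i$.

To see the difficulty, take a matrix with one row $(K,1)$ and $K^2$ rows $(1,0)$. Its least singular value is of order one, so each short row should be used only a few times. However, the kernels of the two groups of rows meet at an angle of about $1/K$. We should therefore expect to alternate between the groups about $K$ times, and we cannot afford a pass over the short rows each time. Terms of different sizes have to be finely interleaved.

The following construction works for any order of the calls. Take indices $i_1,\ldots,i_T$ and real unit vectors $\ket{\omega_0},\ldots,\ket{\omega_T}$ in a clock register. Let $S_t=I-2\ket{d_t}\bra{d_t}$, where $\ket{d_t}$ is the unit vector along $\ket{\omega_t}-\ket{\omega_{t-1}}$, or zero if the two states coincide. Then $S_t\ket{\omega_{t-1}}=\ket{\omega_t}$. Define
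\begin{equation}\label{W}
W_t=I\otimes P_{i_t}+S_t\otimes(I-P_{i_t}),\qquad
W=W_T\cdots W_1,\qquad
F_0=\frac{I+\bra{\omega_T}W\ket{\omega_0}}2 .
\end{equation}
Thus step $t$ advances the clock on the kernel of $P_{i_t}$ and does nothing on its range. Since $W_t=(S_t\otimes I)(I-2\ket{d_t}\bra{d_t}\otimes P_{i_t})$, the step costs one call, even when it is controlled.

\begin{lemma}\label{lem:clock}
The operator $F_0$ is a contraction and $F_0\Pi=\Pi F_0=\Pi$. Let $\phi$ be a vector of the joint space such that the vectors $\z_t=\bra{\omega_t}\phi$ satisfy $\z_t-\z_{t-1}\in{\rm range}\,P_{i_t}$ for $1\le t\le T$. Then for every $\x$,
\begin{equation}\label{loss}
|\langle \z_T-\z_0,\x\rangle|^2\le 4\|\phi\|^2\big(\|\x\|^2-\|F_0\x\|^2\big).
\end{equation}
\end{lemma}
{\em Proof.} The operator $W$ is unitary, so $\|F_0\|\le1$. For $\x$ in the common kernel we have $W\ket{\omega_0}\x=\ket{\omega_T}\x$, so $F_0\Pi=\Pi$. A contraction and its adjoint have the same fixed vectors, which gives $\Pi F_0=\Pi$.

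Write $W_t=I-2\ket{d_t}\bra{d_t}\otimes(I-P_{i_t})$. The vector $\bra{d_t}\phi$ is a multiple of $\z_t-\z_{t-1}$, so it is annihilated by $I-P_{i_t}$. Hence every $W_t$ fixes $\phi$. Put $\psi=\ket{\omega_T}\x$ and $\psi'=W\ket{\omega_0}\x$. Then
\[
\langle\phi,\psi-\psi'\rangle=\langle\z_T-\z_0,\x\rangle .
\]
Moreover $F_0\x=\frac12\bra{\omega_T}(\psi+\psi')$, so
\[
\|\psi-\psi'\|^2=4\|\x\|^2-\|\psi+\psi'\|^2\le4\big(\|\x\|^2-\|F_0\x\|^2\big).
\]
The Cauchy--Schwarz inequality gives (\ref{loss}). \qed

So $F_0$ shrinks $\x$ if some path from $0$ to $\x$ moves within the range of $P_{i_t}$ at step $t$, and the clock states can read this whole path from one short vector $\phi$. Neither the path nor $\phi$ is ever computed. We will make the path a straight line plus one small periodic fluctuation for each size of $\lambda_i$. The clock will record the position on the line and the phase of each fluctuation.

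Call $\ell(i)=\max\{0,\lceil\log_2\lambda_i\rceil\}$ the {\em class} of $i$. Let $L$ be the number of distinct classes, and set
\begin{equation}\label{B}
D=\lfloor\log_2m\rfloor+1,\qquad B=\big\lceil(D+1)\sqrt L\,\big\rceil,\qquad N_\ell=2^\ell B .
\end{equation}
A {\em dyadic interval} is a set $\{a2^b+1,\ldots,(a+1)2^b\}\subseteq\{1,\ldots,m\}$ with integers $a,b\ge0$. Each point lies in at most $D$ of them. For $0\le r\le m$, the binary expansion of $r$ partitions $\{1,\ldots,r\}$ into a family ${\cal D}(r)$ of at most $D$ dyadic intervals.

\begin{algorithm}[ht]
\caption{\bf The quantum projection method}
\label{alg:proj}
\begin{algorithmic}[1]
\STATE Keep each index $i$ independently with probability $p_i=\min\{1,\lambda_i^2\}$. Let $m_\ell$ be the number of kept indices of class $\ell$, and put them in a uniformly random order. Ignore the classes with $m_\ell=0$.
\STATE Sweep class $\ell$ exactly $N_\ell$ times, always in this order. Give its $j$-th visit the time stamp $j/(N_\ell m_\ell)$. Merge the visits of all classes by increasing stamp, breaking ties by class. This gives indices $i_1,\ldots,i_T$ with stamps $s_1\le\cdots\le s_T$. Put $s_0=0$.
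\STATE Let $n_\ell(t)$ count the visits to class $\ell$ among the first $t$ visits. Put $r_\ell(t)=n_\ell(t)\bmod m_\ell$ and $\delta_\ell(t)=n_\ell(t)-s_tN_\ell m_\ell$. Define
\[
f_t=s_t\ket1+\frac1{\sqrt{L(D+1)}}\sum_\ell\Big(\delta_\ell(t)\ket{\ell,*}+\sum_{J\in{\cal D}(r_\ell(t))}\ket{\ell,J}\Big),
\]
\[
\ket{\omega_t}=\frac{1}{\sqrt2}\Big(f_t+\sqrt{2-\|f_t\|^2}\,\ket0\Big).
\]
\STATE Apply the block-encoding of the operator $F_0$ in (\ref{W}).
\STATE Perform steps 1--4 independently $R=\lceil48\ln(1/\epsilon)\rceil$ times. Let $F$ be the product of the $R$ operators.
\end{algorithmic}
\end{algorithm}

In step 3 of Algorithm \ref{alg:proj}, the clock has the orthonormal basis $\ket0$, $\ket1$, $\ket{\ell,*}$, $\ket{\ell,J}$, where $J$ runs over the dyadic intervals in $\{1,\ldots,m_\ell\}$. Its dimension is at most $2m+2$. Because the visits are sorted by stamp,
\[
n_\ell(t)\le s_tN_\ell m_\ell\le n_\ell(t)+1 .
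\]
Hence $|\delta_\ell(t)|\le1$ and $\|f_t\|^2\le2$, so $\ket{\omega_t}$ is a well-defined unit vector. If no index is kept, then $T=0$ and $F_0=I$.

\begin{theorem}\label{thm:proj}
Assume (\ref{gap}). The random circuit of Algorithm \ref{alg:proj} block-encodes an operator $F$ such that
\[
F\Pi=\Pi F=\Pi,\qquad \E\|(F-\Pi)\x\|^2\le\epsilon^2\|\x\|^2\quad\text{for every }\x .
\]
For every $i$, the expected number of calls to $P_i$ is at most $2BR\,h(\lambda_i)$. If $\lambda_i\ge1$, this bound holds with certainty. The circuit has $O(\log(mR))$ ancilla qubits, and it uses ${\rm poly}(L,\log(mR))$ further gates per call.
\end{theorem}
{\em Proof.} Consider one round, and fix $\x$ with $\Pi\x=0$. We show that
\begin{equation}\label{contract}
\E\|F_0\x\|^2\le\frac{23}{24}\|\x\|^2 .
\end{equation}

First we construct the path. The vectors $\w_i=\lambda_i^2P_iH^+\x$ lie in the ranges of the $P_i$ and satisfy
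\[
\sum_i\w_i=\x,\qquad \sum_i\frac{\|\w_i\|^2}{\lambda_i^2}=\langle\x,H^+\x\rangle\le\|\x\|^2 .
\]
Let $\bv_i=\w_i/p_i$ if $i$ is kept and $\bv_i=0$ otherwise, and put $\tilde\x=\sum_i\bv_i$. We have $1/p_i-1\le1/\lambda_i^2$ and $p_i4^{\ell(i)}\ge\lambda_i^2$. By independence,
\begin{equation}\label{moments}
\E\tilde\x=\x,\qquad \E\|\tilde\x\|^2\le2\|\x\|^2,\qquad
\E\sum_i\frac{\|\bv_i\|^2}{4^{\ell(i)}}\le\|\x\|^2 .
\end{equation}
Spread each $\bv_i$ evenly over the visits to $i$, by setting
\[
\z_0=0,\qquad \z_t=\z_{t-1}+\bv_{i_t}/N_{\ell(i_t)} .
\]
Then $\z_T=\tilde\x$, and the increments lie in the ranges required by Lemma \ref{lem:clock}.

Next we encode the path. Let $\bar\bv_\ell$ be the mean of the $\bv_i$ over the kept indices of class $\ell$. Let $\y_{\ell,J}$ be the sum of $\bv_i-\bar\bv_\ell$ over those of them whose position in the random order belongs to $J$. A complete sweep of the centered vectors sums to zero, and $\sum_\ell m_\ell\bar\bv_\ell=\tilde\x$. Therefore
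\begin{align*}
\z_t&=\sum_\ell\frac1{N_\ell}\Big(n_\ell(t)\,\bar\bv_\ell+\sum_{J\in{\cal D}(r_\ell(t))}\y_{\ell,J}\Big)\\
&=s_t\tilde\x+\sum_\ell\frac1{N_\ell}\Big(\delta_\ell(t)\,\bar\bv_\ell+\sum_{J\in{\cal D}(r_\ell(t))}\y_{\ell,J}\Big).
\end{align*}
The class totals $m_\ell\bar\bv_\ell$ may be very large, but the interleaving has combined them into the short vector $\tilde\x$. Comparing with step 3, we see that $\z_t=\bra{\omega_t}\phi$ for all $t$, where
\[
\phi=\sqrt2\,\ket1\tilde\x+\sqrt{2L(D+1)}\sum_\ell\frac1{N_\ell}
\Big(\ket{\ell,*}\bar\bv_\ell+\sum_J\ket{\ell,J}\y_{\ell,J}\Big).
\]

Now we bound $\phi$. Condition on the kept indices, and put $\Sigma_\ell=\sum_{i:\ell(i)=\ell}\|\bv_i\|^2$. The centered vectors of a class sum to zero. Hence the expected inner product of those at two distinct positions is nonpositive, and
\[
\E\|\y_{\ell,J}\|^2\le\frac{|J|}{m_\ell}\,\Sigma_\ell .
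\]
Summing over $J$ gives at most $D\Sigma_\ell$. Also $\|\bar\bv_\ell\|^2\le\Sigma_\ell$. Removing the conditioning and using (\ref{B}) and (\ref{moments}), we obtain
\[
\E\|\phi\|^2\le2\,\E\|\tilde\x\|^2+\frac{2L(D+1)^2}{B^2}\,\E\sum_\ell\frac{\Sigma_\ell}{4^\ell}\le6\|\x\|^2 .
\]
Take square roots in (\ref{loss}), take expectations, and apply the Cauchy--Schwarz inequality. This gives
\[
\|\x\|^4=|\E\langle\tilde\x,\x\rangle|^2\le24\|\x\|^2\ \E\big(\|\x\|^2-\|F_0\x\|^2\big),
\]
which is (\ref{contract}).

Each round fixes the common kernel and preserves its orthogonal complement. The rounds are independent and $(23/24)^R\le\epsilon^2$, so the error bound follows.

It remains to count resources. A kept index is called $2^{\ell(i)}B$ times in a round, and $p_i2^{\ell(i)}\le2h(\lambda_i)$. The vectors $\ket{d_t}$ and $\ket{\omega_T}$ have $O(LD)$ known nonzero amplitudes on $O(\log(2m))$ qubits, so two-level rotations prepare them within the stated gate bound. The average in (\ref{W}) needs one control qubit in the state $\ket+$. All rounds can share their ancillas if a counter records how many rounds ended with nonzero ancillas, as in the compression gadget of \cite{LW}. \qed

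\section{The accelerated quantum Kaczmarz algorithm}

Suppose that $A\x=\b$ is consistent and $\b\ne0$. We turn the system into a kernel problem by appending $\b$ to the matrix and searching for the right scale. This reduction follows Dalzell \cite{Dalzell}. Here we also have to check that it preserves the size of every row.

Let $\rho_0=\max_i|b_i|/\|\a_i\|$. From $b_i=\a_i^T\x_*$ and $\|\x_*\|\le\|\b\|/\sigma$ we get
\begin{equation}\label{range}
\rho_0\le\|\x_*\|\le\kappa\rho_0 .
\end{equation}
For $\rho\ge\rho_0$, put $M=[\,A,\ -\b/\rho\,]$, and let $P_i$ project onto the $i$-th row of $M$. The state of this row is prepared by a known rotation and a controlled $V_i$, so a call to $P_i$ costs two queries. The norm of the row is at most $\sqrt2\|\a_i\|$. Since $MM^T\succeq AA^T$ and these two matrices have the same range, the nonzero singular values of $M$ are at least $\sigma$. Hence, with $\lambda_i=\sqrt2\,k_i$,
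\[
\sum_i\lambda_i^2P_i\succeq M^TM/\sigma^2\succeq I-\Pi ,
\]
and Theorem \ref{thm:proj} applies.

The kernel of $M$ is the orthogonal sum of $\ker A\oplus0$ and the line through $(\x_*,\rho)$. Therefore
\begin{equation}\label{Pie}
\Pi\e_{n+1}=\Big(\sqrt{g(1-g)}\,\ket{\x_*},\ g\Big),\qquad
g=g(\rho)=\frac{\rho^2}{\rho^2+\|\x_*\|^2}.
\end{equation}
Apply the Hadamard test, with input $\e_{n+1}$, to a freshly drawn circuit of Algorithm \ref{alg:proj} with precision $1/20$. The outcome is a random sign whose mean is within $1/20$ of $g(\rho)$. So $O(\log(1/\beta))$ tests estimate $g(\rho)$ within $1/10$, except with probability $\beta$.

\begin{algorithm}[ht]
\caption{\bf The accelerated quantum Kaczmarz method}
\label{alg:row}
\begin{algorithmic}[1]
\STATE Set $j_-=0$ and $j_+=\lceil\log_2(2\kappa)\rceil$.
\STATE While $j_+-j_->1$, let $j=\lfloor(j_-+j_+)/2\rfloor$ and estimate $g(2^j\rho_0)$ within $1/10$. Set $j_-=j$ if the estimate is at most $1/2$, and $j_+=j$ otherwise. Use enough tests that all the estimates are accurate with probability at least $9/10$.
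\STATE Set $\rho=2^{j_+}\rho_0$. Apply Algorithm \ref{alg:proj} with precision $\epsilon/10$ to $\e_{n+1}$.
\STATE Measure whether the ancillas are zero and the system lies in the first $n$ coordinates. If so, output the system register. Otherwise return to step 1.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:row}
The output of Algorithm \ref{alg:row} is within trace distance $\epsilon$ of $\ket{\x_*}$. For every $i$, the expected number of queries to row $i$ is
\[
O\Big(h(k_i)\,\log(2m)\sqrt{\log(2\kappa)}\,\log(\kappa/\epsilon)\Big).
\]
The algorithm uses $O(\log(mn)+\log\log(4/\epsilon))$ qubits and polylogarithmically many further gates per query.
\end{theorem}
{\em Proof.} Consider one trial, and suppose that its estimates are accurate. By (\ref{range}), the inequalities $g(2^{j_-}\rho_0)\le3/5$ and $g(2^{j_+}\rho_0)\ge2/5$ hold initially, and step 2 preserves them. At the end $g(\rho/2)\le3/5$, that is, $\rho^2\le6\|\x_*\|^2$. So $2/5\le g(\rho)\le6/7$ and $g(1-g)\ge1/9$. Averaging over all outcomes of step 2 gives $\E[g(1-g)]\ge1/10$.

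Let $\y$ consist of the first $n$ coordinates of $F\e_{n+1}$. Whatever value of $\rho$ was chosen, Theorem \ref{thm:proj} and (\ref{Pie}) give
\[
\E\big\|\y-\sqrt{g(1-g)}\,\ket{\x_*}\big\|^2\le(\epsilon/10)^2 .
\]
The trial therefore succeeds with probability
\[
\E\|\y\|^2\ge\big(1/\sqrt{10}-1/20\big)^2\ge1/16 .
\]
The output state is $\E[\y\y^\dag]/\E\|\y\|^2$. Its weight orthogonal to $\ket{\x_*}$ is at most $16(\epsilon/10)^2$, so its trace distance from $\ket{\x_*}$ is at most $4\epsilon/10$.

Step 2 makes $O(\log\log(4\kappa))$ estimates and needs no more than $O(\log(2\kappa))$ tests in all. Thus a trial contains $O(\log(\kappa/\epsilon))$ rounds of Algorithm \ref{alg:proj}. We have $L=O(\log(2\kappa))$ and $h(\sqrt2k_i)\le2h(k_i)$. The query bound follows from Theorem \ref{thm:proj} and Wald's identity, and the other resource bounds are those of Theorem \ref{thm:proj}. \qed

In particular, suppose that $V_i$ is an ordinary circuit with $C_i$ gates. The expected gate count is then $\widetilde O(\sum_i(1+C_i)h(k_i))$. No qRAM is used, and the schedule of queries does not depend on the costs $C_i$.

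\section{The lower bound}

We now fix the row norms and $\sigma$. An algorithm is called {\em correct} if it outputs $\ket{\x_*}$ within trace distance $\epsilon$ on every consistent system with these row norms, with $\b\ne0$, and with nonzero singular values at least $\sigma$. It may choose rows adaptively and use any number of qubits.

Some threshold on the size of a set of rows is unavoidable in a lower bound. If $\sum_{i\in S}k_i^2\le1/2$, then deleting the rows in $S$ changes neither the row space nor $\x_*$, so they need never be queried. Above a constant threshold, every set needs its share. The proof uses the small-error polynomial method \cite{BCWZ}.

\begin{theorem}\label{thm:lower}
Assume that $n\ge3$, $\kappa\ge3$, $\epsilon\le1/20$, and $k_i\le\kappa/2$ for all $i$. There are three admissible systems with the following property. For every correct algorithm and every set $S$ of rows with $\sum_{i\in S}h(k_i)\ge2000$, the expected number of queries to $S$, averaged over the three systems, is
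\[
\Omega\Big(\log(1/\epsilon)\sum_{i\in S}h(k_i)\Big).
\]
\end{theorem}
{\em Proof.} Scale so that $\sigma=1$, and call $\sum_{i\in J}k_i^2$ the weight of a set $J$ of rows. Distribute the rows among three groups, always adding to the lightest one. The final weights differ by at most $\kappa^2/4$, so each is at least $\kappa^2/6$.

For each group $G$, name the other two $G'$ and $G''$, and define a {\em base system} as follows. A row $i\in G\cup G'$ is $k_i\e_1$ with $b_i=0$ and $V_i=I$, where $\ket0=\e_1$. A row $i\in G''$ is $k_i(\e_2+\e_3)/\sqrt2$ with $b_i=k_i$. The nonzero singular values are at least $\kappa/\sqrt6\ge1$, and the solution state is $(\e_2+\e_3)/\sqrt2$.

Let $J\subseteq G$ have weight $K^2$ with $K\ge18$. For all $i\in J$, replace $V_i$ by the rotation of the $(\e_1,\e_2)$-plane through an angle $\theta$. These rows become $k_i(\cos\theta\,\e_1+\sin\theta\,\e_2)$, while the norms and $\b$ are unchanged. If $\sin\theta\ne0$, the new system is consistent and its solution state is $\e_3$.

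To bound its singular values, take $\x\in\mathbb R^3$ and put
\[
\br=\big(x_1,\ x_1\cos\theta+x_2\sin\theta,\ (x_2+x_3)/\sqrt2\big).
\]
Solving for $\x$ bounds $|x_1|$, $|x_2|$ and $|x_3|$ by $1$, $\sqrt2$ and $2\sqrt2$ times $\|\br\|/|\sin\theta|$, respectively. Each of $G'$, $J$ and $G''$ has weight at least $K^2/6$. Hence
\[
\|A\x\|^2\ge\frac{K^2}6\|\br\|^2\ge\frac{K^2\sin^2\theta}{66}\|\x\|^2 .
\]
So the new system is admissible whenever $|\sin\theta|\ge\delta$, where $\delta=9/K\le1/2$.

Let $q$ be the expected number of queries to $J$ on the base system. We may assume that it is finite, and we put $d=\lfloor4q\rfloor$. Let $p(\theta)$ be the probability that the algorithm stops after at most $d$ queries to $J$ and a measurement of its output gives $\e_2$. Each record of random choices and measurement outcomes contributes a trigonometric polynomial of degree at most $2d$. Hence $p$ is such a polynomial too. Correctness and Markov's inequality give
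\[
p(0)\ge\tfrac12-\epsilon-\tfrac14\ge\tfrac15,\qquad
0\le p(\theta)\le\epsilon\quad\text{if }|\sin\theta|\ge\delta .
\]
The even part of $p$ is a polynomial of degree at most $2d$ in $\cos\theta$. It is bounded by $\epsilon$ on $[-c,c]$, where $c=\sqrt{1-\delta^2}$. By the extremal property of the Chebyshev polynomial $T_{2d}$,
\[
\frac15\le\epsilon\,T_{2d}(1/c)\le\epsilon\Big(\frac{1+\delta}{c}\Big)^{2d}
=\epsilon\Big(\frac{1+\delta}{1-\delta}\Big)^{d}\le\epsilon\,e^{3\delta d}.
\]
It follows that
\begin{equation}\label{packet}
q\ge\frac{K}{108}\ln\frac1{5\epsilon}.
\end{equation}

Finally, split $S\cap G$ into disjoint packets. A row with $k_i\ge18$ is a packet by itself. Collect the other rows greedily into packets of weight between $324$ and $648$, leaving a remainder of weight below $324$. A packet $J$ of weight $K^2$ satisfies $\sum_{i\in J}h(k_i)\le26K$. All packets in $G$ obey (\ref{packet}) on the same base system, so their bounds add. Summed over the three base systems, the expected number of queries to $S$ is at least
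\[
\frac{1}{108\cdot26}\Big(\sum_{i\in S}h(k_i)-972\Big)\ln\frac1{5\epsilon}.
\]
This proves the theorem. \qed

\section{The accelerated quantum coordinate descent algorithm}

In this section a query prepares a column $\ket{\c_j}$, and the column norms are known. The matrix has full column rank, so $\|\c_j\|\ge\sigma$. The system may be inconsistent, and $\b$ is a unit vector supplied as a quantum state.

Coordinate descent changes $\x$ by some vector $\bu$ and the residual by $-A\bu$. Algorithm \ref{alg:proj} can perform both updates at once. Let
\[
M=[\,A^T,\ -\sigma I_n\,],
\]
and let $P_j$ project onto its $j$-th row $(\c_j,-\sigma\e_j)$. A call costs two queries to column $j$. Since $MM^T\succeq\sigma^2I$, condition (\ref{gap}) holds with $\lambda_j=\sqrt2\|\c_j\|/\sigma$. The identity $\Pi F=\Pi$ says that $I-F$ maps into the range of $M^T$. Consequently, for every $\br$ there is a vector $\bu$ such that
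\begin{equation}\label{cdstep}
F(\br,0)=(\br-A\bu,\ \sigma\bu).
\end{equation}
This holds exactly, for every outcome of the random choices. A constant precision in each round is therefore enough.

\begin{algorithm}[ht]
\caption{\bf The accelerated quantum coordinate descent method}
\label{alg:col}
\begin{algorithmic}[1]
\STATE Put $Q=\lceil4\ln(1/\epsilon)\rceil$. Work in $\mathbb C^m\oplus(\mathbb C^Q\otimes\mathbb C^n)$, starting from $(\b,0)$.
\STATE For $t=1,\ldots,Q$, apply an independent copy of Algorithm \ref{alg:proj} with precision $1/4$ to the subspace $\mathbb C^m\oplus(\ket t\otimes\mathbb C^n)$.
\STATE Rotate the uniform superposition in $\mathbb C^Q$ to a fixed basis state, and select this component of the second summand.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:col}
Algorithm \ref{alg:col} prepares a state of the form
\[
\frac{\sigma}{\sqrt Q}\,\ket0\otimes\x_Q+(\text{terms with ancillas orthogonal to }\ket0),
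\]
where $\E\|A(\x_Q-\x_*)\|^2\le\epsilon^2\|A\x_*\|^2$. For every $j$, the number of queries to column $j$ is
\[
O\Big(\frac{\|\c_j\|}{\sigma}\,\log(2n)\sqrt{\log(2\kappa)}\,\log(1/\epsilon)\Big).
\]
\end{theorem}
{\em Proof.} By (\ref{cdstep}), the block-encoded vector after $t$ rounds is
\[
\Big(\b-A\x_t,\ \sigma\sum_{s\le t}\ket s\,\bu_s\Big),\qquad \x_t=\bu_1+\cdots+\bu_t .
\]
Step 3 therefore selects $\sigma\x_Q/\sqrt Q$.

Write $\b-A\x_t=\br_*+\bs_t$, where $\br_*=\b-A\x_*$ and $\bs_t=A(\x_*-\x_t)$. As $A^T\br_*=0$, the vector $(\br_*,0)$ lies in $\ker M$ and is fixed by $F$. Hence $\bs_{t+1}$ is the first component of $F(\bs_t,0)$. The first component of $\Pi(\bs_t,0)$ is $(I+AA^T/\sigma^2)^{-1}\bs_t$. Its norm is at most $\|\bs_t\|/2$, because $\bs_t$ lies in the range of $A$. By Theorem \ref{thm:proj} and the triangle inequality for the root mean square,
\[
\E\|\bs_{t+1}\|^2\le\Big(\frac12+\frac14\Big)^2\,\E\|\bs_t\|^2 .
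\]
Since $\bs_0=A\x_*$ and $(3/4)^Q\le\epsilon$, the error bound follows. Every $\lambda_j$ is at least one, so Theorem \ref{thm:proj} gives the query bound with certainty. \qed

\begin{remark}{\rm
The factor $\|\c_j\|/\sigma$ is necessary for circuits of this kind, whose queries are drawn in advance. Suppose that $8\sigma\le\|\c_j\|\le\|\c_{j'}\|$ for some $j'\ne j$. Point $\c_{j'}$ along $\e_1$ and $\c_j$ along $\cos\theta\,\e_1+\sin\theta\,\e_2$, and point the other columns along distinct further axes. Both choices $\|\c_j\|\sin\theta=2\sigma$ and $\|\c_j\|\sin\theta=4\sigma$, with $\theta$ acute, give least singular value at least $\sigma$. The $j$-th entry of $\sigma A^+\e_2$ is $1/2$ in one case and $1/4$ in the other, while the two rotations that prepare $\ket{\c_j}$ differ by at most $3\sigma/\|\c_j\|$ in norm. Replacing the queries one at a time shows the following. A random circuit whose block maps $\b$ to $\sigma A^+\b/\mu$, with mean error at most $1/(16\mu)$, makes at least $\|\c_j\|/(24\mu\sigma)$ expected queries to column $j$.
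}\end{remark}

\section{The distributed least squares algorithm}

We return to rows, now with no assumption on rank or consistency. Split $A$ into blocks of rows $A_1,\ldots,A_r$, with known bounds $\alpha_i\ge\|A_i\|$. For $\tau>0$, put $M=[\,A,\ -\tau I_m\,]$, and let $P_i$ project onto the row space of the $i$-th block of $M$. For a block consisting of one row, a call again costs two queries.

Condition (\ref{gap}) holds with $\lambda_i^2=1+\alpha_i^2/\tau^2$, because $H\succeq M^TM/\tau^2$ and $MM^T\succeq\tau^2I$. The kernel of $M$ is the graph of $\hat A=A/\tau$. With $C=(I+\hat A^T\hat A)^{-1}$, its projector is
\[
\Pi=\begin{bmatrix}\Pi_{11}&\Pi_{12}\\ \Pi_{21}&\Pi_{22}\end{bmatrix}
=\begin{bmatrix}C&C\hat A^T\\ \hat AC&\hat AC\hat A^T\end{bmatrix}.
\]

\begin{theorem}\label{thm:block}
Let $Z=\tau A^+$ if $\tau=\sigma$, or let $Z=A/\tau$ if $\tau\ge\|A\|$. Put $Q=\lceil\log_2(2/\epsilon)\rceil$. In either case there is a random circuit that, with probability at least $1-\epsilon$, block-encodes $\tilde Z/Q$ for some $\tilde Z$ with $\|\tilde Z-Z\|\le\epsilon$. It makes $\widetilde O(1+\alpha_i/\tau)$ calls to each $P_i$.
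\end{theorem}
{\em Proof.} The singular value decomposition gives, in the two cases respectively,
\[
\tau A^+=\sum_{j\ge0}\Pi_{11}^{\,j}\Pi_{12},\qquad\qquad
A/\tau=\sum_{j\ge0}\Pi_{22}^{\,j}\Pi_{21}.
\]
In each case the $j$-th term has norm at most $2^{-j-1}$. So the first $Q$ terms approximate $Z$ within $\epsilon/2$.

Run Algorithm \ref{alg:proj} with precision $\eta=\epsilon^{3/2}/(2Q^2\sqrt{m+n})$. Summing its error bound over a basis gives $\E\|F-\Pi\|_F^2\le(m+n)\eta^2$. By Markov's inequality, $\|F-\Pi\|\le\epsilon/(2Q^2)$ with probability at least $1-\epsilon$. All blocks of $F$ and $\Pi$ are contractions, so replacing $\Pi$ by $F$ then changes the truncated sum by at most $\epsilon/2$. A uniform linear combination of unitaries \cite{CW} block-encodes this sum divided by $Q$, using $F$ at most $Q^2$ times. \qed

In the coordinator model of Montanaro and Shao \cite{MS}, party $i$ holds $A_i$ and the corresponding part of $\b$. Each party exchanges qubits with a coordinator, who must output $\ket{A^+\b}$. Suppose that bounds $\tau\ge\|A\|$ and $0<\gamma\le\|A\x_*\|/\|\b\|$ are known, and write $\kappa_2=\tau/\sigma$. Montanaro and Shao prove an upper bound of $\widetilde O(r^{1.5}\kappa_2/\gamma)$ qubits and a lower bound of $\Omega(r\kappa_2)$. Matsushita \cite{Mat} improved the dependence on the precision.

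\begin{corollary}
In the coordinator model, $\ket{A^+\b}$ can be prepared with $\widetilde O(r\kappa_2/\gamma)$ qubits of communication.
\end{corollary}
{\em Proof.} We use the same solver as \cite{MS}, namely \cite[Corollary 31]{CGJ}. It takes a block-encoding of $A/\alpha$ with inverse polynomial error, and a unitary preparing $\ket\b$. It outputs $\ket{A^+\b}$ after $\widetilde O(\alpha/(\sigma\gamma))$ uses of these and their inverses. The unitary for $\ket\b$ costs $\widetilde O(r)$ qubits of communication \cite{MS}.

To call $P_i$, the coordinator sends the system register and one control qubit to party $i$, who applies $U_i$ and returns them. This costs $O(\log(m+n))$ qubits. Theorem \ref{thm:block} with $\alpha_i=\tau$ thus provides the block-encoding with $\alpha=Q\tau$, at a cost of $\widetilde O(r)$ qubits per use. \qed

\section{Conclusions}

When rows are prepared one at a time, the price of a row is $\min\{k_i,k_i^2\}$ up to logarithmic factors. For rows shorter than $\sigma$, this is the frequency with which the randomized Kaczmarz method already visits them. For longer rows it is quadratically smaller, and it agrees with the visit counts of the classical accelerated methods \cite{AQRY,NS}. A single quantum algorithm attains all of these counts together, with logarithmically many qubits. The same projection routine accelerates coordinate descent and gives the optimal dependence on the number of parties in distributed least squares.

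Two questions remain. The bounds in Theorems \ref{thm:row} and \ref{thm:lower} differ by a factor polylogarithmic in $m$ and $\kappa$, and we do not know whether the factor $\sqrt L$ in (\ref{B}) is necessary when all rows are served at once. For columns, our lower bound concerns circuits that apply the pseudoinverse. We have not determined the cost of each column when only one normalized solution state is required.

\end{document}
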